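# An Elementary Proof of Asymptotic Normality for Robust-BD Estimators in General Partially Linear Models on Compact Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Zhang (2017) derived the limiting normal distribution of the "robust-Bregman divergence (BD)" estimator of the parametric component in a general partially linear model. We give a short, self-contained proof of their theorem. The loss is bounded, has three bounded derivatives and may be nonconvex, and the two estimation stages may use different weights. We use part of their regularity conditions and four requirements that they leave implicit: a design density that is positive on a compact interval, second moments of the covariates, positive local curvature, and minimizers that stay in compact sets. An example shows that the theorem is false if the last requirement is dropped. The bandwidth need only satisfy $nh^2\to\infty$ and $nh^4\to0$, which removes a logarithmic factor. The proof measures smoothing errors in a Sobolev norm scaled by the bandwidth. Variance bounds and the Cauchy–Schwarz inequality then replace uniform convergence rates, uniform Bahadur representations and projections of double sums.

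**Keywords:** Bregman divergence; local-linear regression; profile estimation; robust estimation; semiparametric model; Sobolev norm

## 1. Introduction

The general partially linear model (GPLM) relates a response $Y$ to covariates $X\in\mathbb R^d$ and $T\in\mathcal T\subset\mathbb R$ through

$$
\mathrm E(Y\mid X,T)=F^{-1}(X^\top\beta_o+\eta^o(T)),\qquad \mathrm{var}(Y\mid X,T)=V(\mathrm E(Y\mid X,T)), \tag{1}
$$

where $F$ and $V$ are known. A profile estimator of $\beta_o$ fits a curve $\hat\eta_\beta$ for each trial value $\beta$ and then optimizes over $\beta$. Likelihood and quasi-likelihood versions were developed in [1–3], and general criterion functions were studied in [4]. The work in [5] treated robust kernel versions with $T$ in a compact set. Zhang and Zhang [6] combined local-linear fitting with the robust-BD of [7]. Their main result, Theorem 2 of [6], is the asymptotic normality of the resulting estimator $\hat\beta$.

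The proof in [6] has three demanding parts. (i) It needs a uniform Bahadur representation of $\hat\eta_\beta$ with a sharp remainder, for which it draws on [3,8]. (ii) It reduces a double sum to its projection. (iii) It replaces $\partial\hat\eta_\beta/\partial\beta$ by its limit inside a sum normalized by $n^{-1/2}$. Consistency alone does not justify (iii), and no argument for it is given there. Steps of this kind are usually handled by stochastic equicontinuity [9].

Our starting point is that the error of a local fit with bandwidth $h$ keeps its order of magnitude under the operation $h\,d/dt$, which essentially replaces the kernel by its derivative. This leads to the following results.

- Centered empirical averages have size $(nh)^{-1/2}$ on the unit ball of a norm built from $g$ and $hg'$. See Lemma 2.
- The stochastic errors of the fitted curve and of its $\beta$-derivative at $\beta_o$ have size $(nh)^{-1/2}$ in that norm. See Lemma 3.
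- The difficult terms therefore have order $(nh)^{-1}=o(n^{-1/2})$. This yields the limit law of [6] when $nh^2\to\infty$ and $nh^4\to0$. See Theorem 1.

These results use Conditions A and B in the Appendix, which are contained in those of [6], and Condition C. The latter requires that $\mathcal T$ be a compact interval on which the density of $T$ is positive, that $X$ have weighted second moments, that the local curvature be positive, and that the minimizers lie in compact sets. Condition C is not in the printed statement of [6]. Section 3.4 explains where that paper relies on it and why the printed statement needs a correction.

Several ingredients have precedents. Controlling an empirical process through the smoothness of a nuisance estimate is the approach of [9]. Separating a kernel estimator into a nonrandom part and a smooth fluctuation is used, together with entropy bounds, in [10]. Lemma 2 starts from Montgomery's identity [11], and Lemma 1 follows the usual consistency argument for M-estimators [12].

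Section 2 defines the estimators, Section 3 states the results, and Section 4 compares the two proofs. All proofs are in Appendix A.

## 2. Robust-BD and the Profile Estimator

We observe $n$ independent copies of $(Y,X,T)$. Write $\mathbb P_n$ for the sample average and $P$ for the expectation over $(Y,X,T)$ with any estimated function held fixed.

### 2.1. Robust-BD

Given a concave function $q$ and a bounded odd function $\psi$, the robust-BD of [7] is

$$
\rho_q(y,\mu)=\int_y^\mu\psi\Big(\frac{y-s}{\sqrt{V(s)}}\Big)q''(s)\sqrt{V(s)}\,ds-G(\mu).
$$

Set $\mathrm p_j(y;\theta)=\partial_\theta^j\rho_q(y,F^{-1}(\theta))$ and

$$
\theta^o=X^\top\beta_o+\eta^o(T),\qquad \varepsilon=\mathrm p_1(Y;\theta^o),\qquad \kappa=\mathrm p_2(Y;\theta^o).
$$

The correction term $G$ is defined so that

$$
\mathrm E(\varepsilon\mid X,T)=0. \tag{2}
$$

### 2.2. Estimators of $\eta^o(\cdot)$ and $\beta_o$

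Let $w_1=w_1(X)$ and $w_2=w_2(X)$ be nonnegative weights. The population criteria are

$$
S(a;t,\beta)=\mathrm E\{w_1\mathrm p_0(Y;X^\top\beta+a)\mid T=t\},\qquad
J(\beta)=P\{w_2\mathrm p_0(Y;X^\top\beta+\eta_\beta(T))\},
$$

where $\eta_\beta(t)=\arg\min_aS(a;t,\beta)$. Put $K_h=K(\cdot/h)/h$, $z(u)=(1,u)^\top$, $z_t=z((T-t)/h)$ and $e_1=(1,0)^\top$. The local-linear estimator is $\hat\eta_\beta(t)=e_1^\top\hat b_\beta(t)$, where $\hat b_\beta(t)$ minimizes

$$
S_n(b;t,\beta)=\mathbb P_n\{w_1K_h(T-t)\,\mathrm p_0(Y;X^\top\beta+z_t^\top b)\}.
$$

The second coordinate of $b$ is thus $h$ times the local slope. The estimator $\hat\beta$ minimizes

$$
J_n(\beta)=\mathbb P_n\{w_2\mathrm p_0(Y;X^\top\beta+\hat\eta_\beta(T))\}.
$$

## 3. Asymptotic Properties of the Estimators

Write $|\cdot|$ for the Euclidean norm of a vector or matrix, and let

$$
a_n=(nh)^{-1/2},\qquad \Delta=\beta-\beta_o,\qquad \hat D_\beta=\partial_\beta\hat\eta_\beta,\qquad D=\partial_\beta\eta_\beta|_{\beta=\beta_o}.
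$$

The compact parameter set in Condition C is denoted by $\mathcal K$.

### 3.1. Consistency

We need uniform convergence, but no rate for it.

**Lemma 1** (Consistency and local convexity). *Assume Conditions A–C, $h\to0$ and $nh^2\to\infty$. There are constants $r,C>0$ for which the following hold.*

(i) *$\sup_{t\in\mathcal T,\beta\in\mathcal K}|\hat b_\beta(t)-\eta_\beta(t)e_1|\xrightarrow{\rm P}0$ and $\hat\beta\xrightarrow{\rm P}\beta_o$.*

(ii) *With probability tending to one, $\partial_b^2S_n(b;t,\beta)\succeq C^{-1}\mathbf I$ for all $t\in\mathcal T$, $|\Delta|\le r$ and $|b-\eta^o(t)e_1|\le r$.*

(iii) *With probability tending to one, every interval of length $2h$ contains at most $Cnh$ of the $T_i$.*

### 3.2. Two Bounds in a Scaled Sobolev Norm

For an absolutely continuous function $g$ on $\mathcal T$, possibly vector- or matrix-valued, define

$$
\langle g\rangle(t)=|g(t)|+h|g'(t)|,\qquad \|g\|_h^2=\int_{\mathcal T}\langle g\rangle^2\,dt.
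$$

**Lemma 2** (Empirical averages). *Assume the conditions of Lemma 1. Let $\xi=\xi_n(Y,X,T)$, where $\xi_n$ is a nonrandom function and $\mathrm E|\xi|^2=O(1)$. Then*

$$
\sup_{\|g\|_h\le1}|(\mathbb P_n-P)\{\xi g(T)\}|=O_P(a_n),\qquad \sup_{\|g\|_h\le1}\mathbb P_n|g(T)|^2=O_P(1).
$$

**Lemma 3** (Smoothing errors). *Assume Conditions A–C, $nh^2\to\infty$ and $nh^4\to0$. Then $\|\hat\eta_{\beta_o}-\eta^o\|_h=O_P(a_n)$. Moreover, there are nonrandom functions $\bar D=\bar D_n$, converging uniformly to $D$, such that for any $r_n\to0$, uniformly in $|\Delta|\le r_n$,*

$$
\|\hat D_\beta-\bar D\|_h=o_P(1)\qquad\text{and}\qquad \|\hat D_\beta-\bar D\|_h=O_P(a_n+h^{-1/2}|\Delta|).
$$

### 3.3. Asymptotic Normality

Define

$$
g_2(t)=\mathrm E(w_1\kappa\mid T=t),\qquad \gamma(t)=\mathrm E\{w_2\kappa(X+D(T))\mid T=t\},
$$

$$
\varphi=\varepsilon\Big\{w_2(X+D(T))-w_1\frac{\gamma(T)}{g_2(T)}\Big\},
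$$

and

$$
\mathbf H_0=\mathrm E\{w_2\kappa(X+D(T))(X+D(T))^\top\},\qquad \Omega_0^*=\mathrm E(\varphi\varphi^\top).
$$

These are the matrices (25) and (26) of [6].

**Theorem 1** (The parametric component). *Assume Conditions A–C. If $nh^2\to\infty$ and $nh^4\to0$, then*

$$
\sqrt n(\hat\beta-\beta_o)=-\mathbf H_0^{-1}\sqrt n\,\mathbb P_n\varphi+o_P(1)\xrightarrow{\mathcal D}N(0,\mathbf H_0^{-1}\Omega_0^*\mathbf H_0^{-1}).
$$

**Remark 1.** The bandwidths in [6] satisfy $nh^4\to0$ and $\log(1/h)/(nh^2)\to0$, so all of them are covered.

### 3.4. The Role of Condition C

Each part of Condition C corresponds to something used in [6].

- **C1.** Its proof of Theorem 2 evaluates, at every $T_i$, an expansion derived on a compact set where the density is bounded below. We take that set to be an interval.
- **C2.** Its covariance formulas and its Condition B7 involve second moments of $X$.
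- **C3.** The inequality $g_2>0$ is its display (A2), and $\Omega_0^*$ divides by $g_2$.
- **C4.** Its Theorem 1 assumes that $\hat\beta$ stays in a compact set, and its Lemma A2 confines the local coefficients to one.

Boundedness of $\hat\beta$ is also implied by the conclusion of the theorem. The following example shows that it does not follow from the other conditions.

**Example 1.** Let $T$ be uniform on $[0,1]$ and independent of $(X,Y)$, and let $X$ be Bernoulli$(1/2)$. Given $X=0$, let $Y=\pm1$ with equal probabilities. Given $X=1$, let $Y$ be uniform on $[-\sqrt3,\sqrt3]$. Then (1) holds with the identity link, $V\equiv1$, $\beta_o=0$ and $\eta^o\equiv0$.

Choose a smooth even function $\varrho$ with bounded derivatives such that $\varrho(s)=(s^2-1)^2$ for $|s|\le6$, $\varrho(s)>4/5$ for $|s|>6$, and $\varrho(s)\to4/5$ as $|s|\to\infty$. Take $\psi=\varrho'$, $q''\equiv-1$, $G=0$, $w_1=1-X$ and $w_2=X$. Then $\mathrm p_0(y;\theta)=\varrho(y-\theta)-1$ and $\eta_\beta\equiv0$, and $\hat b_\beta\equiv0$ minimizes every term of $S_n$. The function $\mathrm E\{\varrho(Y-\beta)\mid X=1\}$ equals $4/5+4\beta^2+\beta^4$ for $|\beta|\le4$ and exceeds $4/5$ elsewhere. Conditions A and B of [6] hold, as do C1–C3, with $\mathbf H_0=g_2=4$.

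Minimizing $J_n$ amounts to minimizing the mean $\bar\varrho_n(\beta)$ of $\varrho(Y_i-\beta)$ over the observations with $X_i=1$. On any fixed compact neighborhood of zero, its minimum is $\bar\varrho_n(0)+O_P(1/n)$. By the central limit theorem, this exceeds $4/5$ with probability tending to $1/2$. But $\bar\varrho_n(\beta)\to4/5$ as $|\beta|\to\infty$. With probability at least $1/2-o(1)$, the neighborhood therefore contains no global minimizer.

## 4. Discussion

The proof in [6] expands both criteria quadratically and tracks the error of the local fit in the supremum norm. The present proof works with the two first-order conditions and obtains every rate from a second moment. Lemma 2 is applied twice: once in place of the double-sum projection, and once to control the estimated derivative. No entropy bound or uniform rate for kernel estimators is used, which is why the logarithm disappears. The smoothness of $\hat\eta_\beta$ that we need is proved, whereas [6] assumes it, and second $\beta$-derivatives of $\eta_\beta$ never appear.

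Under the conditions of Theorem 1, if $\Omega_0^*$ is positive definite and the covariance matrix is consistently estimated, Slutsky's lemma gives the $\chi^2$ null limit of the Wald-type statistic of [6]. We make no claim for designs in which $T$ is unbounded or its density approaches zero.

## Appendix A. Proofs of Main Results

**Notation:** We write $A\lesssim B$ if $A\le CB$ for a nonrandom constant $C$ independent of $n,t,\beta$. Primes denote derivatives in $t$, and integrals in $t$ are over $\mathcal T$. Conditioning on $T=t$ refers to a fixed regular conditional distribution. Probabilities are outer probabilities where necessary.

**Condition A:**

- A1. For each $(t,\beta)$, the function $S(\cdot;t,\beta)$ has the unique minimizer $\eta_\beta(t)$.
- A2. The function $J$ has the unique minimizer $\beta_o$.
- A3. $\eta_{\beta_o}=\eta^o$.

**Condition B:**

- B1. The functions $\mathrm p_0,\mathrm p_1,\mathrm p_2,\mathrm p_3,w_1,w_2$ are bounded.
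- B2. The kernel $K$ is a symmetric, Lipschitz, compactly supported probability density.
- B3. The density $f$ of $T$ is continuous on $\mathcal T$.
- B4. The functions $S(a;t,\beta)$ and $\eta_\beta(t)$ are jointly continuous.
- B5. The function $\eta^o$ is twice continuously differentiable, and $D$ exists and is continuous.
- B6. The matrix $\mathbf H_0$ is invertible.

**Condition C:**

- C1. $\mathcal T$ is a compact interval on which $f>0$.
- C2. $\mathrm E\{(w_1+w_2)|X|^2\}<\infty$.
- C3. $g_2>0$ on $\mathcal T$.
- C4. There are compact sets $\mathcal K\subset\mathbb R^d$ and $\Theta\subset\mathbb R^2$, with $\beta_o$ interior to $\mathcal K$ and $\eta_\beta(t)e_1$ interior to $\Theta$ for all $(t,\beta)\in\mathcal T\times\mathcal K$. With probability tending to one, $\hat b_\beta(t)\in\arg\min_\Theta S_n(\cdot;t,\beta)$ for all such $(t,\beta)$, and $\hat\beta\in\arg\min_{\mathcal K}J_n$.

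Condition C4 covers minimization over arbitrarily large fixed compact sets. It also covers unrestricted minimizers that remain in fixed compact sets with probability tending to one.

After rescaling, we may assume that $\mathcal T=[0,1]$, that $K$ vanishes outside $[-1,1]$, and that $n^{-1/2}\le h\le1/2$. The set $\mathcal U_t=\{u\in[-1,1]:t+hu\in\mathcal T\}$ contains $[0,1]$ or $[-1,0]$. Hence

$$
\int_{\mathcal U_t}z(u)z(u)^\top K(u)\,du\succeq C^{-1}\mathbf I. \tag{3}
$$

**Proof of Lemma 1.** Cover $\mathcal T$ by $O(1/h)$ intervals of length $h$. The number of $T_i$ in each has mean and variance $O(nh)$. By Chebyshev's inequality, the probability that some count exceeds its mean by $nh$ is $O(1/(nh^2))$. This proves (iii).

Since $\partial_a^3S$ is bounded, $\partial_a^2S$ is the uniform limit of second difference quotients of $S$, so it is jointly continuous. In particular, $g_2$ is continuous. We claim that for $j=0,2$, uniformly on $\Theta\times\mathcal T\times\mathcal K$,

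$$
\partial_b^jS_n(b;t,\beta)=f(t)\,\partial_b^j\int_{\mathcal U_t}S(z(u)^\top b;t,\beta)K(u)\,du+o_P(1). \tag{4}
$$

By a change of variables and uniform continuity, the expectation of the left side differs from the leading term on the right by $o(1)$.

Each entry of the left side is an average of terms whose absolute values and variances are $O(1/h)$. By Bernstein's inequality, a deviation of fixed size $x>0$ from its mean has probability at most $2\exp(-c_xnh)\le2\exp(-c_x\sqrt n)$, with $c_x>0$. A union bound therefore controls the deviations on an $n^{-2}$-net, which has polynomially many points. The summands are Lipschitz in $(b,t,\beta)$ with constant $Ch^{-2}(1+w_1|X|)$, so passing from the net to all points costs $O_P(1/n)$. This proves (4).

For $j=2$, (4) gives (ii) by (3), C3 and the continuity of $\partial_a^2S$. We take $r$ small enough that the balls in (ii) are interior to $\mathcal K$ and $\Theta$.

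For $j=0$, the leading term in (4) exceeds its value at $b=\eta_\beta(t)e_1$ by at least

$$
f(t)\min_\pm\int_0^1\{S(z(\pm u)^\top b;t,\beta)-S(\eta_\beta(t);t,\beta)\}K(u)\,du.
$$

This expression is continuous and does not depend on $n$. By A1, it is positive unless $b=\eta_\beta(t)e_1$. By compactness, it is bounded away from zero on $\{|b-\eta_\beta(t)e_1|\ge x\}$ for each $x>0$. The first assertion of (i) follows.

Since $\mathrm p_1$ is bounded, replacing $\hat\eta_\beta$ by $\eta_\beta$ changes $J_n$ by $o_P(1)$ uniformly on $\mathcal K$. The resulting summands are bounded and continuous in $\beta$, so their average converges uniformly on the compact set $\mathcal K$ ([12], Example 19.8). Thus $\sup_{\mathcal K}|J_n-J|=o_P(1)$. Continuity of $J$ and A2 give $\hat\beta\xrightarrow{\rm P}\beta_o$. □

**Proof of Lemma 2.** It suffices to treat scalar $\xi$ and $g$. Partition $\mathcal T$ into intervals of a common length $l\in[h,2h]$. If $s$ lies in such an interval $I$, with left endpoint $t_I$, integration by parts gives

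$$
g(s)=\frac1l\int_I\{g(t)+\tau(s,t)g'(t)\}\,dt,\qquad \tau(s,t)=t-t_I-l\,1\{t>s\}, \tag{5}
$$

where $|\tau|\le l$. Consequently,

$$
(\mathbb P_n-P)\{\xi g(T)\}=\int\{A(t)g(t)+B(t)\,hg'(t)\}\,dt,
$$

where, for $t\in I$,

$$
A(t)=l^{-1}(\mathbb P_n-P)\{\xi1_I(T)\},\qquad B(t)=(lh)^{-1}(\mathbb P_n-P)\{\xi1_I(T)\tau(T,t)\}.
$$

Neither $A$ nor $B$ depends on $g$, and each has second moment at most $\mathrm E\{\xi^21_I(T)\}/(nh^2)$. Hence $\mathrm E\int(A^2+B^2)\,dt\le4a_n^2\mathrm E\xi^2$. The Cauchy–Schwarz inequality gives the first bound.

Identity (5) also gives $g(s)^2\lesssim h^{-1}\int_I\langle g\rangle^2dt$ for $s\in I$. Summing over the observations and using Lemma 1(iii) gives the second. □

**Proof of Lemma 3.** All bounds below are uniform in $|\Delta|\le r_n$. We use the rules

$$
\langle AB\rangle\le\langle A\rangle\langle B\rangle,\qquad \langle A^{-1}\rangle\le|A^{-1}|+|A^{-1}|^2\langle A\rangle.
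$$

By Lemma 1, A3 and B4, we may work on an event of probability tending to one on which parts (ii) and (iii) of that lemma hold and $|\hat b_\beta(t)-\eta^o(t)e_1|<r/2$ for all $t$ and $|\Delta|\le r_n$.

Put $k_t=w_1K_h(T-t)z_t$. On this event, $\hat b_\beta(t)$ is the unique solution, within distance $r$ of $\eta^o(t)e_1$, of

$$
\mathbb P_n\{k_t\,\mathrm p_1(Y;X^\top\beta+z_t^\top b)\}=0. \tag{6}
$$

It is continuously differentiable in $\beta$ by the implicit function theorem. It is Lipschitz in $t$, because the left side of (6) is Lipschitz in $t$ and has $b$-derivative $\succeq C^{-1}\mathbf I$.

Fix a bounded Borel version of the derivative of $K$ that vanishes outside $[-1,1]$, so that $k_t'$ is defined for every $t$. Bounds on $t$-derivatives of the estimators are meant almost everywhere.

*Step 1: Bounds on local averages.* For $\phi\ge0$, let

$$
\mathbb Q_t\phi=h^{-1}\mathbb P_n(w_1\phi\,1\{|T-t|\le h\}).
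$$

Then $\mathbb P_n(\langle k_t\rangle\phi)\lesssim\mathbb Q_t\phi$ and $\mathbb Q_t1\lesssim1$. Also $\int\mathbb Q_t\phi\,dt\le2\mathbb P_n(w_1\phi)$ and $\sup_t\mathbb Q_t\phi\le h^{-1}\mathbb P_n(w_1\phi)$. Together with $(\mathbb Q_t\phi)^2\lesssim\mathbb Q_t\phi^2$, these give

$$
\int(\mathbb Q_t\phi)^2dt\lesssim\min\big\{\mathbb P_n(w_1\phi^2),\ h^{-1}(\mathbb P_nw_1\phi)^2\big\}. \tag{7}
$$

Set $\chi=1+|X|$ and $\omega=\min(1,|X||\Delta|)$. By C2, dominated convergence and Markov's inequality,

$$
\mathbb P_n(w_j\chi^2)=O_P(1),\qquad \mathbb P_n(w_j\chi^2\omega)=o_P(1),\qquad j=1,2. \tag{8}
$$

Define

$$
U(t)=\mathbb P_n(k_t\varepsilon),\qquad R_1=\langle U\rangle+h^2,\qquad R_2=\big\langle(\mathbb P_n-P)\{k_t\kappa\,(z_t^\top,X^\top)\}\big\rangle.
$$

Clearly $R_1\lesssim1$. By (2), the summands of $U$ and $U'$ are independent and centered given the covariates. On the event in Lemma 1(iii), the conditional expectation of $R_1(t)^2$ is therefore $\lesssim a_n^2+h^4\lesssim a_n^2$ for every $t$. Similarly,

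$$
\mathrm E\int R_2^2\,dt\lesssim\frac1{nh^2}\int\mathrm E(w_1\chi^21\{|T-t|\le h\})\,dt\lesssim a_n^2.
$$

Markov's inequality, applied conditionally in the first case, yields

$$
\int R_1^2\,d\mu=O_P(a_n^2),\qquad \int R_2^2\,dt=O_P(a_n^2), \tag{9}
$$

for any measure $\mu$ on $\mathcal T$ that depends only on the covariates and has mass $O_P(1)$.

*Step 2: The local fit.* Let $b^o=(\eta^o,h\eta^{o\prime})^\top$ and $c=\hat b_\beta-b^o$. The fitted predictor in (6) is $\theta^o+\delta_t$, where

$$
\delta_t=X^\top\Delta+z_t^\top c(t)+s_t,\qquad s_t=\eta^o(t)+\eta^{o\prime}(t)(T-t)-\eta^o(T).
$$

For $|T-t|\le h$, we have $\langle z_t\rangle\lesssim1$ and $\langle s_t\rangle\lesssim h^2$. Since $\mathrm p_1$ and $\mathrm p_2$ are bounded and Lipschitz,

$$
|\mathrm p_j(Y;\theta^o+\delta_t)-\mathrm p_j(Y;\theta^o)|\lesssim\omega+|c|+h^2,\qquad j=1,2. \tag{10}
$$

By Lemma 1(ii), $|c|$ is at most a constant times the norm of the left side of (6) at $b=b^o$. The bound (10), with $c$ replaced by zero, then gives $|c|\lesssim R_1+\mathbb Q_t\omega$ for every $t$.

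Write $\hat\kappa_t=\mathrm p_2(Y;\theta^o+\delta_t)$ and define the block matrix

$$
(M,L)=\mathbb P_n\{k_t\hat\kappa_t\,(z_t^\top,X^\top)\}.
$$

Here $M\succeq C^{-1}\mathbf I$ by Lemma 1(ii). Differentiating (6) in $t$ gives

$$
-M\,hc'=\mathbb P_n\{hk_t'\,\mathrm p_1(Y;\theta^o+\delta_t)\}+\mathbb P_n\{k_t\hat\kappa_t\,(hz_t'^\top c+hs_t')\}.
$$

By (10), the right side is $hU'+O(\mathbb Q_t\omega+|c|+h^2)$. Hence

$$
\langle c\rangle\lesssim R_1+\mathbb Q_t\omega\lesssim1. \tag{11}
$$

At $\beta=\beta_o$ we have $\omega=0$, so (9) proves the first assertion of the lemma.

*Step 3: The derivative in $\beta$.* Differentiating (6) in $\beta$ gives $\hat D_\beta^\top=-e_1^\top M^{-1}L$. Define its nonrandom counterpart by

$$
(\bar M,\bar L)=P\{k_t\kappa\,(z_t^\top,X^\top)\},\qquad \bar D^\top=-e_1^\top\bar M^{-1}\bar L.
$$

Differentiating $\partial_aS(\eta_\beta(t);t,\beta)=0$ at $\beta_o$ shows that $\mathrm E(w_1\kappa X\mid T)=-g_2(T)D(T)$ almost surely. Thus

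$$
(\bar M,\bar L)=P\{K_h(T-t)g_2(T)\,z_t\,(z_t^\top,-D(T)^\top)\}. \tag{12}
$$

By (3) and (12), $\langle\bar M\rangle$, $\langle\bar M^{-1}\rangle$ and $\langle\bar L\rangle$ are bounded. Uniform continuity of $D$ gives $\bar L+\bar Me_1D^\top\to0$ uniformly, so $\bar D\to D$ uniformly.

Since $X^\top\Delta$ does not depend on $t$, we have $h|\delta_t'|\lesssim\langle c\rangle+h^2$ for $|T-t|\le h$. Boundedness of $\mathrm p_3$, (10) and (11) give

$$
\langle\hat\kappa_t-\kappa\rangle\lesssim\omega+R_1+\mathbb Q_t\omega\lesssim1.
$$

In particular, $\langle M\rangle$ and $\langle M^{-1}\rangle$ are bounded. From the identity

$$
M^{-1}L-\bar M^{-1}\bar L=M^{-1}\{(L-\bar L)-(M-\bar M)\bar M^{-1}\bar L\},
$$

we obtain

$$
\langle\hat D_\beta-\bar D\rangle\lesssim R_2+\mathbb Q_t\{\chi(\omega+R_1+\mathbb Q_t\omega)\}\lesssim R_2+R_1\mathbb Q_t\chi+\mathbb Q_t(\chi\omega). \tag{13}
$$

The last step uses Chebyshev's sum inequality, $\mathbb Q_t\chi\cdot\mathbb Q_t\omega\le\mathbb Q_t1\cdot\mathbb Q_t(\chi\omega)$. It applies because $\chi$ and $\omega$ are both nondecreasing in $|X|$.

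The measure $(\mathbb Q_t\chi)^2dt$ has mass $O_P(1)$ by (7) and (8). By (9), the first two terms on the right of (13) therefore have $L^2$ norm $O_P(a_n)$. For the third term, apply (7) and (8) with $\phi=\chi\omega$. The first bound in (7) shows that its $L^2$ norm is $o_P(1)$. The second, with $\omega\le\chi|\Delta|$, shows that it is $O_P(h^{-1/2}|\Delta|)$. □

**Proof of Theorem 1.** By Lemma 1, choose $r_n\to0$ such that $|\hat\beta-\beta_o|<r_n$ with probability tending to one. We keep the notation of the preceding proof and show that, uniformly in $|\Delta|\le r_n$,

$$
\nabla J_n(\beta)=\mathbb P_n\varphi+\mathbf H_0\Delta+o_P(n^{-1/2}+|\Delta|). \tag{14}
$$

The bandwidth conditions give $a_n^2+h^2=o(n^{-1/2})$ and $a_nh^{-1/2}\to0$.

Let $\zeta=\hat\eta_{\beta_o}-\eta^o$. Inside $\mathbb P_n$, functions of $t$ are evaluated at $T$. Put

$$
\hat\varepsilon=\mathrm p_1(Y;\theta^o+\zeta),\qquad \tilde X=X+\int_0^1\hat D_{\beta_o+v\Delta}\,dv,\qquad \tilde\kappa=\int_0^1\mathrm p_2(Y;\theta^o+\zeta+v\tilde X^\top\Delta)\,dv.
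$$

Then $\mathrm p_1(Y;X^\top\beta+\hat\eta_\beta)=\hat\varepsilon+\tilde\kappa\tilde X^\top\Delta$, and the chain rule gives

$$
\nabla J_n(\beta)=\underbrace{\mathbb P_n\{w_2\tilde\kappa(X+\hat D_\beta)\tilde X^\top\}\Delta}_{I_1}+\underbrace{\mathbb P_n\{w_2\hat\varepsilon(\hat D_\beta-\bar D)\}}_{I_2}+\underbrace{\mathbb P_n\{w_2\hat\varepsilon(X+\bar D)\}}_{I_3}.
$$

*The term $I_1$.* By Lemmas 2 and 3, both $X+\hat D_\beta$ and $\tilde X$ are within $o_P(1)$ of $X+D$ in $L^2(\mathbb P_n)$. Since $\tilde X^\top\Delta=X^\top\Delta+\hat\eta_\beta-\hat\eta_{\beta_o}$, Lemma 1(i) and B4 give $|\tilde\kappa-\kappa|\lesssim\omega+o_P(1)$ uniformly over the observations. Boundedness of $\tilde\kappa$, (8) and the law of large numbers yield

$$
I_1=\{\mathbf H_0+o_P(1)\}\Delta.
$$

*The term $I_2$.* By (2), $P\{w_2\varepsilon(\hat D_\beta-\bar D)\}=0$. Apply the first bound of Lemma 2 with $\xi=w_2\varepsilon$. For the remaining part, use $|\hat\varepsilon-\varepsilon|\lesssim|\zeta|$, Cauchy–Schwarz and the second bound. With Lemma 3, this gives

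$$
|I_2|\le O_P(a_n+\|\zeta\|_h)\,\|\hat D_\beta-\bar D\|_h=O_P(a_n^2+a_nh^{-1/2}|\Delta|)=o_P(n^{-1/2}+|\Delta|).
$$

*The term $I_3$.* This term does not involve $\beta$, so from now on $c$ and $\delta_t$ are taken at $\beta_o$. Then $|\zeta|\le|c|\lesssim R_1$ at every $t$, and $\hat\varepsilon=\varepsilon+\kappa\zeta+O(R_1^2)$. The remainder contributes $O_P(a_n^2)$ by (9), where $\mu$ puts mass $w_2(X_i)(1+|X_i|)/n$ at $T_i$. Lemma 2, with $\xi=w_2\kappa(X+\bar D)$ and $g=\zeta$, then gives

$$
I_3=\mathbb P_n\{w_2\varepsilon(X+\bar D)\}+\int\gamma_n\zeta f\,dt+O_P(a_n^2), \tag{15}
$$

where $\gamma_n(t)=\mathrm E(\xi\mid T=t)$. Here $\gamma_n-\gamma\to0$ uniformly, and $\gamma\in L^2(\mathcal T)$ by C1, C2 and Jensen's inequality.

For $|T-t|\le h$ we have $|\delta_t|\lesssim R_1$. A Taylor expansion of (6) gives $0=U+\mathbb P_n\{k_t\kappa(z_t^\top c+s_t)\}+O(R_1^2)$, and so

$$
\zeta=-e_1^\top\bar M^{-1}U+O\{R_1(R_1+R_2)+h^2\}.
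$$

By Cauchy–Schwarz and (9),

$$
\int|\gamma_n|R_1(R_1+R_2)\,dt\le\Big(\int|\gamma_n|^2R_1^2\,dt\Big)^{1/2}\Big(\int(R_1+R_2)^2dt\Big)^{1/2}=O_P(a_n^2).
$$

Let $\Gamma_n=f\gamma_ne_1^\top\bar M^{-1}$, and extend all functions of $t$ by zero outside $\mathcal T$. Substituting the definition of $U$ gives

$$
\int\gamma_n\zeta f\,dt=-\mathbb P_n(w_1\varepsilon\lambda_n)+o_P(n^{-1/2}),\qquad \lambda_n(t)=\int_{-1}^1\Gamma_n(t-hu)z(u)K(u)\,du. \tag{16}
$$

By (12), $\bar M(t)\to f(t)g_2(t)\,\mathrm{diag}(1,\int u^2K(u)\,du)$ at each interior point of $\mathcal T$. Since $\bar M^{-1}$ is bounded, dominated convergence gives $\Gamma_n\to(\gamma/g_2)e_1^\top$ in $L^2(\mathbb R)$. Minkowski's inequality and the continuity of translations in $L^2$ then give $\lambda_n\to\gamma/g_2$ in $L^2$.

The functions $\bar D$ and $\lambda_n$ are nonrandom. By (2), replacing them with $D$ and $\gamma/g_2$ in the sample averages in (15) and (16) changes those averages by centered terms of variance $o(1/n)$. Hence $I_3=\mathbb P_n\varphi+o_P(n^{-1/2})$, which proves (14).

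Finally, $\nabla J_n(\hat\beta)=0$ with probability tending to one. The vector $\varphi$ is centered and square-integrable, and $\mathbf H_0$ is invertible. Equation (14) therefore gives first $\hat\beta-\beta_o=O_P(n^{-1/2})$, and then $\hat\beta-\beta_o=-\mathbf H_0^{-1}\mathbb P_n\varphi+o_P(n^{-1/2})$. The central limit theorem gives the stated limit. □

## References

1. Severini, T.A.; Wong, W.H. Profile likelihood and conditionally parametric models. *Ann. Stat.* **1992**, *20*, 1768–1802.
2. Severini, T.A.; Staniswalis, J.G. Quasi-likelihood estimation in semiparametric models. *J. Am. Stat. Assoc.* **1994**, *89*, 501–511.
3. Carroll, R.J.; Fan, J.; Gijbels, I.; Wand, M.P. Generalized partially linear single-index models. *J. Am. Stat. Assoc.* **1997**, *92*, 477–489.
4. Van Keilegom, I.; Carroll, R.J. Backfitting versus profiling in general criterion functions. *Stat. Sin.* **2007**, *17*, 797–816.
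5. Boente, G.; He, X.; Zhou, J. Robust estimates in generalized partially linear models. *Ann. Stat.* **2006**, *34*, 2856–2878.
6. Zhang, C.M.; Zhang, Z.J. Robust-BD estimation and inference for general partially linear models. *Entropy* **2017**, *19*, 625.
7. Zhang, C.M.; Guo, X.; Cheng, C.; Zhang, Z.J. Robust-BD estimation and inference for varying-dimensional general linear models. *Stat. Sin.* **2014**, *24*, 653–673.
8. Mack, Y.P.; Silverman, B.W. Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. Verw. Gebiete* **1982**, *61*, 405–415.
9. Andrews, D.W.K. Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* **1994**, *62*, 43–72.
10. Portier, F. Efficiency of Z-estimators indexed by the objective functions. *arXiv* **2015**, arXiv:1509.04413.
11. Mitrinović, D.S.; Pečarić, J.E.; Fink, A.M. *Inequalities Involving Functions and Their Integrals and Derivatives*; Kluwer: Dordrecht, The Netherlands, 1991.
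12. Van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
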